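\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Ei}{\mathcal{E}_{\mathrm{init}}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{samp}}}

\title[A Short Proof for Markov Chain Gradient Descent]{A Short Convergence Proof for Markov Chain Gradient Descent in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Markov chain, Stochastic approximation, Mixing time, Perturbed Lyapunov function}
\subjclass[2020]{60J20, 62L20, 68T05}

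\begin{document}

\begin{abstract}
We give a short, self-contained proof of the $\mathcal{O}(\sqrt{\tmix/t^{\theta}})$ error bound of Roy and Saminger-Platz for Markov chain gradient descent in Hilbert spaces, with step sizes of order $t^{-\theta}$ and $\frac12<\theta<1$. The proof reduces the problem to one scalar recursion. The original statement needs two corrections: a factor $2$ must be removed from the exponent of the initial error, and for $\theta<\frac35$ the power of the condition number must be raised. Examples show that no smaller change to either exponent would do. For $\theta\geq\frac35$ we obtain the sampling bound exactly as stated, and in fact with a smaller constant.
\end{abstract}
\maketitle

\section{Motivation}
When the samples of a stochastic gradient algorithm come from a Markov chain, the noise that enters at one step is correlated both with later noise and with the random operators that act on it afterwards. Following these correlations pair by pair is laborious. This leads to three questions about the main result of Roy and Saminger-Platz \cite[Theorem~4.3]{RS}. (i) Can it be proved one step at a time, with no restriction on the time $t$, the mixing time or the initial distribution? (ii) Is the stated dependence on the condition number correct? (iii) What follows for online regularized learning in a reproducing kernel Hilbert space (RKHS)? We take them up in turn.

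\section{Introduction}\label{sec:intro}
Smale and Yao \cite{SY} analyze stochastic gradient descent for a quadratic loss in a Hilbert space with i.i.d.\ samples, splitting the error into an initial part and a sampling part. Roy and Saminger-Platz \cite{RS} carry this splitting over to Markov chains. They expand the squared sampling error into a double sum, bound the covariances by total variation distances, and conclude with a summation lemma from \cite{SY}. In finite dimensions, Srikant and Ying \cite{SrY} and Mitra \cite{Mi} condition on the state about one mixing time in the past, for constant step sizes that are small in terms of the mixing time. Under the Polyak--\L{}ojasiewicz condition, Kar et al.\ \cite{Kar} use the Poisson equation to obtain a bound in expectation that is linear in the mixing time, for step sizes $a/(t+t_0)$ with $t_0$ large. Sarkar, Chakrabartty and Aggarwal \cite{SCA} obtain linear dependence with high probability, up to logarithms, by a blocking argument. The hypotheses closest to those of \cite{RS} are in Even \cite[Section~5.2]{Ev}, where every sample loss is smooth and strongly convex and the noise is bounded at the optimum. His rate holds for a tuned constant step size and contains logarithmic factors.

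Our proof combines two known ideas. The first is to perturb a Lyapunov function by the expected future noise. This is the method of Kushner and Yin \cite{KY}, and it is closely related to the Poisson equation method \cite{BMP}; a recent version is due to Liu, Xie and Zhang \cite{LXZ}. The second is to compare the iterate with the optimum shifted by accumulated noise, as Mishchenko, Khaled and Richt\'arik \cite{MKR} do for random reshuffling and Even \cite{Ev} does for Markov chains. In the combination used here, the perturbation is built from a vector that does not depend on the iterate. We therefore need no double sum of covariances, no delayed iterates, no regularity estimates for a Poisson solution and no summation lemma from \cite{SY}.

We now describe the result. The algorithm is
\begin{equation}\label{eq:update}
w_{t+1}=w_t-\gamma_t\nabla V_{z_t}(w_t),\qquad \gamma_t=\frac{1}{\eta t^{\theta}},
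\end{equation}
where the quadratic losses $V_z$ are $\eta$-smooth and $\alpha\eta$-strongly convex, and their gradients at the optimum $w^\star$ have norm at most $\sigma$. For $\theta\in(\frac12,1)$, Theorem~4.3 of \cite{RS} asserts that $\|w_t-w^\star\|\leq\Ei(t)+\Es(t)$, where
\begin{equation}\label{eq:oldinit}
\Ei(t)\leq e^{\frac{2\alpha}{1-\theta}(1-t^{1-\theta})}\|w_1-w^\star\|
\end{equation}
and, with probability at least $1-\delta$,
\begin{equation}\label{eq:oldsamp}
\Es(t)\leq\frac{5\sigma}{\eta}\sqrt{\frac{C_\theta}{\delta}\,\alpha^{-\frac{\theta}{1-\theta}}}\sqrt{\frac{\tmix}{t^\theta}},
\qquad
C_\theta=8+\frac{2}{2\theta-1}\Big(\frac{\theta}{e(2-2^\theta)}\Big)^{\frac{\theta}{1-\theta}}.
\end{equation}
In this form the statement is false, so we prove a corrected one, under the same hypotheses and for every $t$ and every $\theta\in(\frac12,1)$.
\begin{itemize}
\item Inequality \eqref{eq:oldinit} holds with $\alpha$ in place of $2\alpha$, and with no larger multiple of $\alpha$.
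\item For $\theta\geq\frac35$, inequality \eqref{eq:oldsamp} holds as stated.
\item For $\theta<\frac35$, inequality \eqref{eq:oldsamp} holds with $\alpha^{-3/2}$ in place of $\alpha^{-\theta/(1-\theta)}$, and with no smaller power of $1/\alpha$. For each fixed problem it also holds as stated once $t$ is large.
\end{itemize}
The first discrepancy comes from an extra factor $2$ in \cite[Lemma~A.1]{RS}. The second comes from a step in \cite[Section~4.1]{RS} that replaces products of random operators by scalars inside inner products, which is not valid in general.

Section~\ref{sec:prelim} recalls the mixing time. Section~\ref{sec:main} contains the theorem, its proof and the two counterexamples. Section~\ref{sec:rkhs} treats the RKHS algorithm, and Appendix~\ref{sec:app} checks some numerical constants.

\section{Preliminaries on Markov chains}\label{sec:prelim}
Throughout, $(z_t)_{t\in\N}$ is a time-homogeneous Markov chain on $(Z,\mathcal{B}(Z))$ with kernel $P$ and stationary distribution $\rho$. The law of $z_1$ is arbitrary. We write $\mathcal{F}_t$ for the $\sigma$-algebra generated by $z_1,\dots,z_t$. Maps with values in a Hilbert space are taken to be strongly measurable. For a bounded such map $f$ on $Z$, we put $Pf(z)=\int f(z')P(z,dz')$ and $\|f\|_\infty=\sup_z\|f(z)\|$.

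\begin{definition}
Let $d(t)=\sup_{z\in Z}\sup_{E\in\mathcal{B}(Z)}|P^t(z,E)-\rho(E)|$. The \emph{mixing time} is $\tmix=\min\{t\geq1:d(t)\leq\frac14\}$.
\end{definition}

We assume that $\tmix$ is finite, since the sampling bounds say nothing otherwise.

\subsection{Example}\label{sec:example}
The following chain is needed only for a counterexample. Like the nonreversible walk of Diaconis, Holmes and Neal \cite{DHN}, it moves between neighboring points of a cycle and yet mixes in linear time. Let $n\geq2$ and $Z=\mathbb{Z}/n\mathbb{Z}$. From $j\neq0$ the chain moves to $j+1$. From $0$ it moves to $1$ with probability $1/n$, and otherwise stays at $0$. Its stationary distribution is
\[
\rho(0)=\frac{n}{2n-1},\qquad \rho(j)=\frac{1}{2n-1}\quad(j\neq0).
\]
From any state the chain reaches $0$ in fewer than $n$ steps, so $P^n(j,0)\geq(1-1/n)^n\geq\frac14$ for all $j$. Two copies can thus be coupled to meet with probability at least $\frac14$ in each block of $n$ steps. Hence $d(5n)\leq(3/4)^5<\frac14$, and $\tmix\leq5n$.

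\section{Markov chain gradient descent in Hilbert spaces}\label{sec:main}
Let $W$ be a real Hilbert space. For $z\in Z$, let $V_z$ be a quadratic loss on $W$ with gradient $\nabla V_z(w)=A(z)w+B(z)$, where $A(z)$ is bounded and self-adjoint. Let $w^\star$ minimize the $\rho$-averaged loss. Thus $Y(z)=\nabla V_z(w^\star)$ satisfies $\int Y\,d\rho=0$. We use the two assumptions of \cite{RS}.

\begin{assumption}\label{A1}
There is $\sigma\geq0$ with $\|Y\|_\infty\leq\sigma$.
\end{assumption}

\begin{assumption}\label{A2}
There are $0<\kappa\leq\eta$ with $\kappa I\leq A(z)\leq\eta I$ for every $z$. We write $\alpha=\kappa/\eta$.
\end{assumption}

Put $Q_t=I-\gamma_tA(z_t)$ and $Y_t=Y(z_t)$. Then \eqref{eq:update} reads $w_{t+1}-w^\star=Q_t(w_t-w^\star)-\gamma_tY_t$. Consequently
\[
w_t-w^\star=Q_{t-1}\cdots Q_1(w_1-w^\star)+u_t,
\qquad\text{where}\quad u_1=0,\quad u_{t+1}=Q_tu_t-\gamma_tY_t.
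\]
As in \cite{RS,SY}, the norms of the two summands are the \emph{initial error} $\Ei(t)$ and the \emph{sampling error} $\Es(t)=\|u_t\|$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Let $\theta\in(\frac12,1)$ and
\[
p=\max\Big\{\frac{\theta}{1-\theta},\ \frac32\Big\}.
\]
For every initial distribution and every $t\in\N$, the iterates \eqref{eq:update} satisfy $\|w_t-w^\star\|\leq\Ei(t)+\Es(t)$, where
\begin{align}
\Ei(t)&\leq e^{\frac{\alpha}{1-\theta}(1-t^{1-\theta})}\|w_1-w^\star\|,\label{eq:init}\\
\E\big[\Es(t)^2\big]&\leq\frac{24}{1-\theta}\,\frac{\sigma^2}{\eta^2}\,\alpha^{-p}\,\frac{\tmix}{t^\theta}.\label{eq:ms}
\end{align}
In particular, for $\delta\in(0,1)$ we have, with probability at least $1-\delta$,
\begin{equation}\label{eq:prob}
\Es(t)\leq\frac{5\sigma}{\eta}\sqrt{\frac{C_\theta}{\delta}\,\alpha^{-p}}\sqrt{\frac{\tmix}{t^\theta}},
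\end{equation}
and $C_\theta$ may be replaced here by the smaller constant $1/(1-\theta)$.
\end{theorem}

Note that $p=\theta/(1-\theta)$ exactly when $\theta\geq\frac35$. The same method covers the boundary case $\theta=1$. There it gives \cite[Proposition~4.4]{RS} without the factor $(1-2\alpha)^{-1/2}$.

\begin{proposition}\label{prop:one}
Suppose that Assumptions \ref{A1} and \ref{A2} hold with $\alpha\leq\frac12$, and let $\theta=1$. Then $\Ei(t)\leq t^{-\alpha}\|w_1-w^\star\|$ for every $t\in\N$, and with probability at least $1-\delta$,
\[
\Es(t)\leq\frac{2\sigma}{\eta}\sqrt{\frac{7}{\delta}}\sqrt{\frac{\tmix}{t^\alpha}}.
\]
\end{proposition}

The next result answers question (ii). Neither departure of Theorem~\ref{thm:main} from \eqref{eq:oldinit} and \eqref{eq:oldsamp} can be avoided.

\begin{proposition}\label{prop:sharp}
Let $\theta\in(\frac12,1)$ and $\alpha\in(0,1)$. Each of the following occurs for some problem that satisfies Assumptions \ref{A1} and \ref{A2} with $W=\R^2$ and $Z$ finite.
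\begin{enumerate}
\item[(a)] We have $\sigma=0$ and $\|w_t-w^\star\|=\exp\big(-\frac{\alpha}{1-\theta}t^{1-\theta}+\mathcal{O}(1)\big)$ as $t\to\infty$.
\item[(b)] We have $\sigma>0$ and $w_1=w^\star$, and at some time $t$, almost surely,
\[
\|w_t-w^\star\|\geq\frac{\sigma}{200\,\eta}\sqrt{\alpha^{-3/2}}\sqrt{\frac{\tmix}{t^\theta}}.
\]
\end{enumerate}
\end{proposition}

Part (a) contradicts \eqref{eq:oldinit}. For $\theta<\frac35$ and fixed $\delta$, part (b) contradicts \eqref{eq:oldsamp} when $\alpha$ is small. In each case the other bound is zero, so a different splitting of the error would not help.

Before the proofs we normalize the problem. If $\sigma=0$, then $u_t=0$. Otherwise we replace $A$, $Y$, $\gamma_t$ and $u_t$ by $A/\eta$, $Y/\sigma$, $\eta\gamma_t$ and $\eta u_t/\sigma$. For the upper bounds we may therefore assume that $\eta=\sigma=1$ and $\gamma_t=t^{-\theta}$. Then
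\begin{equation}\label{eq:Q}
0\leq(1-\gamma_t)I\leq Q_t\leq(1-\alpha\gamma_t)I.
\end{equation}
In particular $\|u_{t+1}\|\leq(1-\alpha\gamma_t)\|u_t\|+\gamma_t$, and induction gives
\begin{equation}\label{eq:R}
\|u_t\|\leq R_t:=\min\{1/\alpha,\,S_t\},\qquad S_t:=\sum_{k<t}\gamma_k.
\end{equation}
We write $m=2\tmix$. Mixing enters only through the following standard bound on the expected future noise.

\begin{proposition}\label{prop:H}
The vectors $H_t=\sum_{k\geq t}\gamma_k\,\E[Y_k\mid\mathcal{F}_t]$ satisfy
\[
\|H_t\|\leq m\gamma_t\qquad\text{and}\qquad\E[H_{t+1}\mid\mathcal{F}_t]=H_t-\gamma_tY_t.
\]
\end{proposition}

\begin{proof}
If $\int f\,d\rho=0$, then $P^{\tmix}f(z)$ is the integral of $f$ against $P^{\tmix}(z,\cdot)-\rho$. Hence $\|P^{\tmix}f\|_\infty\leq2d(\tmix)\|f\|_\infty\leq\frac12\|f\|_\infty$. Since $P$ preserves the $\rho$-mean and does not increase $\|\cdot\|_\infty$, we get $\|P^jY\|_\infty\leq2^{-\lfloor j/\tmix\rfloor}$. These bounds add up to $m$ over $j\geq0$. As $\E[Y_{t+j}\mid\mathcal{F}_t]=P^jY(z_t)$ and $\gamma_{t+j}\leq\gamma_t$, the series converges uniformly and $\|H_t\|\leq m\gamma_t$. The identity follows from the tower property.
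\end{proof}

In place of the mean square error we follow the quantity
\[
L_t=\E\big[\|u_t\|^2-2\langle u_t,H_t\rangle\big].
\]
By \eqref{eq:R} and Proposition~\ref{prop:H},
\begin{equation}\label{eq:compare}
\E\|u_t\|^2\leq L_t+2m\gamma_tR_t\qquad\text{and}\qquad L_t\leq R_t^2+2m\gamma_tR_t.
\end{equation}

\begin{proposition}\label{prop:rec}
For every $t\in\N$,
\begin{equation}\label{eq:rec}
L_{t+1}\leq(1-\alpha\gamma_t)L_t+2m\gamma_t^2+m^2\gamma_t^3.
\end{equation}
\end{proposition}

\begin{proof}
The vector $u_{t+1}$ is $\mathcal{F}_t$-measurable, so in $L_{t+1}$ we may replace $H_{t+1}$ by $H_t-\gamma_tY_t$. Dropping the index $t$ on the right, we obtain
\[
L_{t+1}=\E\langle Qu-\gamma Y,\ Qu+\gamma Y-2H\rangle
\leq\E\big[\|Qu\|^2-2\langle Qu,H\rangle+2\gamma\langle Y,H\rangle\big].
\]
By \eqref{eq:Q} we have $Q^2\leq Q$, and therefore
\begin{align*}
\|Qu\|^2-2\langle Qu,H\rangle
&\leq\langle Q(u-H),u-H\rangle-\langle QH,H\rangle\\
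&\leq(1-\alpha\gamma)\|u-H\|^2-(1-\gamma)\|H\|^2\\
&\leq(1-\alpha\gamma)\big(\|u\|^2-2\langle u,H\rangle\big)+\gamma\|H\|^2.
\end{align*}
Now use $\|Y\|\leq1$ and $\|H\|\leq m\gamma$.
\end{proof}

It remains to solve the scalar recursion \eqref{eq:rec}.

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
By \eqref{eq:Q}, $\|Q_{t-1}\cdots Q_1\|\leq e^{-\alpha S_t}$. Since $S_t\geq\int_1^tx^{-\theta}dx$, this proves \eqref{eq:init}.

For the sampling error, put $D_t=\alpha^{-p}\gamma_t$ and $c=11/(1-\theta)>22$. We show that
\begin{equation}\label{eq:goal}
L_t\leq c\,mD_t\qquad\text{for all }t\in\N.
\end{equation}
Then \eqref{eq:compare} gives $\E\|u_t\|^2\leq(c+2)mD_t\leq12mD_t/(1-\theta)$, which is \eqref{eq:ms}. Markov's inequality and $1/(1-\theta)\leq C_\theta$ (Lemma~\ref{lem:C}) then give \eqref{eq:prob}.

\emph{Early times.} Suppose that $\alpha t^{1-\theta}\leq1$, which includes $t=1$. For any $s\leq t$, start from the bound \eqref{eq:compare} on $L_s$ and iterate \eqref{eq:rec}, ignoring the contraction. As $\gamma_sS_s\leq\sum_{k<s}\gamma_k^2$, this gives
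\[
L_t\leq\Big(\sum_{k<s}\gamma_k\Big)^2+2m\sum_{k<t}\gamma_k^2+m^2\sum_{s\leq k<t}\gamma_k^3.
\]
Put $G=D_t^{2/5}$. Since $D_t\geq t^{p(1-\theta)-\theta}=\max\{1,t^{(3-5\theta)/2}\}$, we have $G\geq1$ and $\gamma_k\leq Gk^{-3/5}$ for all $k\leq t$. Take $s=\min\{t,\lceil N\rceil\}$ with $N\geq1$. Comparing the three sums with integrals, we find
\[
L_t\leq\tfrac{25}{4}G^2N^{4/5}+12mG^2+\tfrac94m^2G^3N^{-4/5}.
\]
The choice $N^{4/5}=m\sqrt{G}$ yields $L_t\leq21mG^{5/2}\leq c\,mD_t$.

\emph{Later times.} We continue by induction, in the manner of Chung \cite{Ch}. Suppose that \eqref{eq:goal} holds at time $t$ and that $\alpha(t+1)^{1-\theta}>1$. If $m\gamma_{t+1}\geq\alpha^{-1/2}$, then \eqref{eq:compare} already gives
\[
L_{t+1}\leq\alpha^{-2}+2m\gamma_{t+1}/\alpha\leq3mD_{t+1}.
\]
Otherwise $m\gamma_t\leq2\alpha^{-1/2}$, so the last two terms of \eqref{eq:rec} add up to at most $4\alpha^{-1/2}m\gamma_t^2\leq4\alpha\gamma_t\,mD_t$. Since $4\leq(1-\theta)c$, it follows that
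\[
L_{t+1}\leq(1-\theta\alpha\gamma_t)\,c\,mD_t.
\]
This is at most $c\,mD_{t+1}$, because the concavity of $x^\theta$ and $\theta>\frac12$ give
\[
1-\frac{\gamma_{t+1}}{\gamma_t}
\leq\frac{\theta\,t^{\theta-1}}{(t+1)^{\theta}}
\leq\frac{\theta\,(t+1)^{\theta-1}}{t^{\theta}}
\leq\theta\alpha\gamma_t.\qedhere
\]
\end{proof}

\begin{remark}
For a fixed problem and all large $t$, we have $m\gamma_t\leq1$ and $\gamma_{t+1}\geq(1-\alpha\gamma_t/4)\gamma_t$. With $U_t=4m\gamma_t/\alpha$, inequality \eqref{eq:rec} then gives $L_{t+1}-U_{t+1}\leq(1-\alpha\gamma_t)(L_t-U_t)$. Hence $L_t\leq U_t+o(\gamma_t)$, and in the original units
\[
\limsup_{t\to\infty}\ t^\theta\,\E\big[\Es(t)^2\big]\leq\frac{12\,\sigma^2\tmix}{\eta^2\alpha}.
\]
As $\theta/(1-\theta)>1$, the bound \eqref{eq:oldsamp} holds unchanged for every $\theta\in(\frac12,1)$ once $t$ is large enough.
\end{remark}

\subsection{Proof of Proposition \ref{prop:one}}
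\begin{proof}
The bound on $\Ei(t)$ follows as above from $S_t\geq\ln t$. Let $s=\min\{t,m\}$ and write $L_k^+=\max\{L_k,0\}$. Since $\alpha\leq\frac12$, inequality \eqref{eq:compare} and Lemma~\ref{lem:harm} give $s^\alpha L_s^+\leq3.1s+2.2m\leq5.3m$. For $k\geq m\geq2$, inequality \eqref{eq:rec} and $1-\alpha/k\leq(k/(k+1))^\alpha$ give
\[
(k+1)^\alpha L_{k+1}^+\leq k^\alpha L_k^++3m\,\frac{\sqrt{k+1}}{k^2}.
\]
Summing over $s\leq k<t$ and using Lemma~\ref{lem:harm} again, we get $t^\alpha L_t\leq11.3m$. By \eqref{eq:compare}, $t^\alpha\E\|u_t\|^2\leq13.5m<28\tmix$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
\begin{proof}
In both examples $\kappa=\alpha$, $\eta=1$ and $w^\star=0$.

(a) Take a chain with one state, $A=\operatorname{diag}(\alpha,1)$, $B=0$ and $w_1=(1,0)$. Then $\|w_t\|=\prod_{k<t}(1-\alpha k^{-\theta})$. The claim follows on taking logarithms, since $\sum_kk^{-2\theta}<\infty$.

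(b) We let the direction of weakest contraction rotate so slowly that the iterate follows it, while the noise pushes outward along it. Fix $t$ with $\prod_{k<t}(1-\alpha\gamma_k)\leq\frac12$. Take the chain of Section~\ref{sec:example} with $n=\lceil8\pi t^\theta/\sqrt\alpha\,\rceil$, so that
\begin{equation}\label{eq:exmix}
\tmix\leq5n\leq135\,t^\theta/\sqrt\alpha.
\end{equation}
Let $e_j=(\cos\frac{2\pi j}{n},\sin\frac{2\pi j}{n})$, and let $e_j^\perp$ be its rotation by $\pi/2$. The stationary mean of $e_j$ is $\bar e=\frac{n-1}{2n-1}e_0$, so $\|\bar e\|\leq\frac12$. Define
\[
A(j)e_j=\alpha e_j,\qquad A(j)e_j^\perp=e_j^\perp,\qquad B(j)=\bar e-e_j,\qquad w_1=0.
\]
Then $B$ has mean zero, so $w^\star=0$ and we may take $\sigma=\frac32$. Rescaling \eqref{eq:R} gives $\|w_k\|\leq\frac{3}{2\alpha}$ for all $k$.

Let $(a_k,b_k)$ be the coordinates of $w_k$ in the frame $(e_{z_k},e_{z_k}^\perp)$. For $k<t$, the coordinates $(a',b')$ of $w_{k+1}$ in the same frame satisfy
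\[
a'\geq(1-\alpha\gamma_k)a_k+\tfrac12\gamma_k,\qquad
|b'|\leq(1-\gamma_k)|b_k|+\tfrac12\gamma_k,\qquad
|a'|\leq\tfrac{3}{2\alpha}.
\]
The frame then turns through an angle $\varphi$ with $0\leq\varphi\leq2\pi/n\leq\frac14\sqrt\alpha\,\gamma_k$, and
\[
a_{k+1}=a'\cos\varphi+b'\sin\varphi,\qquad b_{k+1}=b'\cos\varphi-a'\sin\varphi.
\]
If $|b_k|\leq\alpha^{-1/2}$, then $|b'|\leq\alpha^{-1/2}$ and
\[
|b_{k+1}|\leq(1-\gamma_k)\alpha^{-1/2}+\tfrac12\gamma_k+\tfrac38\gamma_k\alpha^{-1/2}\leq\alpha^{-1/2}.
\]
Since $b_1=0$, these bounds hold for all $k<t$. Therefore
\[
a_{k+1}\geq a'-\tfrac12|a'|\varphi^2-|b'|\varphi
\geq a'-\tfrac{3}{64}\gamma_k^2-\tfrac14\gamma_k
\geq(1-\alpha\gamma_k)a_k+\tfrac15\gamma_k.
\]
As $a_1=0$, we conclude that along every trajectory of the chain
\[
\|w_t\|\geq a_t\geq\frac{1}{5\alpha}\Big(1-\prod_{k<t}(1-\alpha\gamma_k)\Big)\geq\frac{1}{10\alpha}.
\]
On the other hand, \eqref{eq:exmix} gives $\sigma\sqrt{\alpha^{-3/2}\tmix/t^\theta}\leq\frac32\sqrt{135}/\alpha<20/\alpha$. This proves (b).
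\end{proof}

\section{Application to online regularized learning}\label{sec:rkhs}
We turn to question (iii). Let $K$ be a Mercer kernel on $X$ with RKHS $\mathcal{H}_K$ and $C_K=\sup_x\sqrt{K(x,x)}<\infty$. Let the chain $z_t=(x_t,y_t)$ take values in $X\times[-M,M]$. For $\lambda>0$, consider the algorithm
\[
f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big),\qquad\gamma_t=\frac{1}{(\lambda+C_K^2)t^\theta}.
\]
Its target $f_\lambda$ is the minimizer of $\int(f(x)-y)^2d\rho+\lambda\|f\|_K^2$ over $\mathcal{H}_K$.

\begin{theorem}
Let $\theta\in(\frac12,1)$ and $\alpha=\lambda/(\lambda+C_K^2)$, and let $p$ be as in Theorem~\ref{thm:main}. For every $t\in\N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|f_t-f_\lambda\|_K\leq e^{\frac{\alpha}{1-\theta}(1-t^{1-\theta})}\|f_1-f_\lambda\|_K
+\frac{10MC_K}{\lambda}\sqrt{\frac{\alpha^{-p}}{(1-\theta)\delta}}\sqrt{\frac{\tmix}{t^\theta}}.
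\]
\end{theorem}

\begin{proof}
The algorithm is \eqref{eq:update} with $A(z)f=\langle f,K_x\rangle_KK_x+\lambda f$ and $B(z)=-yK_x$. Assumption~\ref{A2} holds with $\kappa=\lambda$ and $\eta=\lambda+C_K^2$. We have $\|B\|_\infty\leq MC_K$. Taking the inner product of $\int(A(z)f_\lambda+B(z))\,d\rho=0$ with $f_\lambda$ gives $\|f_\lambda\|_K\leq MC_K/\lambda$. Hence Assumption~\ref{A1} holds with $\sigma=2\eta MC_K/\lambda$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
The example in Proposition~\ref{prop:sharp}(b) is not a kernel regression problem. We do not claim that the exponent $p$ is optimal for this narrower class.
\end{remark}

\section{Conclusion}
The rate $\mathcal{O}(\sqrt{\tmix/t^\theta})$ of \cite{RS} follows from the single recursion \eqref{eq:rec}, which holds from the first step and for any initial distribution. The same recursion settles the case $\theta=1$. It gives the sampling bound of \cite{RS} as stated for $\theta\geq\frac35$, which is exactly the range in which that bound is true. For smaller $\theta$ it gives the best possible power of the condition number.

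\appendix
\section{Some elementary inequalities}\label{sec:app}

\begin{lemma}\label{lem:C}
For $\theta\in(\frac12,1)$ we have $C_\theta>1/(1-\theta)$.
\end{lemma}

\begin{proof}
For $\theta\leq\frac78$ this follows from $C_\theta>8$. For $\theta>\frac78$ we have $2-2^\theta<\frac15$, so $\theta/(e(2-2^\theta))>\frac32$. With $q=\theta/(1-\theta)$, Bernoulli's inequality gives $C_\theta>2(3/2)^q\geq2+q>1/(1-\theta)$.
\end{proof}

The second lemma is used only for $\theta=1$.

\begin{lemma}\label{lem:harm}
The sums $S_k=\sum_{j<k}1/j$ satisfy $S_k\leq1.1\sqrt k$ and $S_k^2\leq3.1\sqrt k$. Moreover, $\sum_{k\geq2}\sqrt{k+1}/k^2\leq2$.
\end{lemma}

\begin{proof}
By convexity, $S_k\leq\int_{1/2}^{k-1/2}dx/x\leq\ln(2k)$. The first two bounds follow from $\ln y\leq y^r/(er)$ with $r=\frac12$ and $r=\frac14$. Again by convexity, the series is at most $\sqrt{3/2}\,\sum_{k\geq2}k^{-3/2}\leq\sqrt{3/2}\int_{3/2}^\infty x^{-3/2}dx=2$.
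\end{proof}

\end{document}
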